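# Small transaction costs turn drift uncertainty into volatility uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study utility indifference prices in a continuous time market with several assets, proportional transaction costs of size $\varepsilon$, and a possibly non-dominated set of priors. The unknown drift lies in a compact convex neighbourhood of the origin, and the unknown covariance in a compact convex set of positive definite matrices. The utility is any smooth, strictly increasing, concave function on the real line. When the drift set grows like $1/\varepsilon$, the price of every bounded continuous path-dependent claim converges to a $G$-expectation over a strictly larger covariance set, which does not depend on the utility. For one asset this set is an explicit relative entropy neighbourhood. When the drift set is fixed and worst-case covariances are unique, the price of a non-constant bounded Lipschitz function of finitely many log-prices exceeds its frictionless value by a term of exact order $\sqrt\varepsilon$, which we identify. For one asset this term is Leland's correction.

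## 1. Introduction

How much should an option seller charge for the cost of hedging? Superhedging gives no useful answer, because under proportional costs it reduces to buying and holding [26]. Leland [21] proposed to raise the volatility instead, which adds a charge proportional to the absolute value of the gamma [17]. His markup depends on a rebalancing frequency chosen by the hedger. In the refinement of Cai and Fukasawa [9], the markup is still an input.

Utility indifference pricing under a single prior leads elsewhere. For fixed risk aversion, costs of size $\varepsilon$ move the price by a term of order $\varepsilon^{2/3}$ that depends on the preferences [30, 6, 19]. For risk aversion of order $\varepsilon^{-2}$, prices of vanilla options converge to the solution of a nonlinear equation, found by Barles and Soner [4] for one asset and by Hynd [18] for several.

Under model uncertainty, the work on utility-based prices has mostly concerned duality. In the discrete time framework of Bouchard and Nutz [8], Bartl [5] proved the entropic duality for exponential utility. Deng, Tan and Yu [13] extended it to proportional costs by the randomization method of [7]. They deduced general properties of the robust indifference price, including its convergence to the superhedging price as risk aversion grows. These results leave open how large the price is, and how the friction and the uncertainty interact in it.

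We answer these questions for small costs, in the continuous time analogue of the market of [13]. Our standing assumption is that the seller does not know the sign of the excess returns: the drift set, in the sense of Chen and Epstein [11], has the origin in its interior.

The first result is that transaction costs convert drift uncertainty into volatility uncertainty. If the drift bound is of order $1/\varepsilon$, the price of every bounded continuous claim converges to a $G$-expectation with an enlarged covariance set (Theorem 1). For one asset with known variance $c$, proportional cost $\varepsilon$ and drift bound $\kappa/\varepsilon$, this set is

$$
\big\{a>0:\ a-c-c\log(a/c)\le 2\kappa\big\}.
$$

The second result concerns a fixed set of priors. For bounded Lipschitz functions of finitely many log-prices, and under a uniqueness condition on worst-case covariances, we find the exact first correction (Theorem 2). It has order $\sqrt\varepsilon$ and is the same for all utilities. When drifts and costs are specified asset by asset, it is explicit for any number of correlated assets. For a put on one asset with volatility $\sigma$ and drift bound $\kappa$, it amounts to pricing at the volatility $\sigma+\sqrt{\kappa\varepsilon}$. Thus Leland's price arises from an optimization over all strategies, and the markup is determined by the data.

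Several earlier ideas enter. Enlarged volatility sets were obtained as limits of discrete time superhedging prices by Kusuoka [20], and then in [2, 3]. There the enlargement is set by the trading grid, whereas here trading is continuous and superhedging is trivial. Gaussian relative entropy appears as a volatility penalty in the frictionless limits of [12, 14]. Ambiguity makes the cost of a small exposure linear in its size [15], and the exponent $1/2$ for tracking with a linear penalty is covered by the scaling analysis of [10]. A good-deal analysis of rebalancing at fixed times is given in [1].

As for the method, cell problems for small costs appear in [4, 18, 25], and their treatment by occupation measures in [10]. From [7, 13] we take the idea of using the position of a fictitious price within the spread as a state variable. The use of interior regularity to prove a limit theorem follows Peng [24].

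Section 2 describes the market. Section 3 states the results and Section 4 proves them. The Appendix contains the explicit computations.

**Notation.** $\mathbb S^d$ is the space of symmetric matrices and $a:a'=\operatorname{tr}(a^\top a')$. Products, quotients and exponentials of vectors are taken componentwise. For a compact convex set $K\subset\mathbb R^d$ with $0$ in its interior, put $|z|_K=\max_{y\in K}y\cdot z$. Then $|\rho z|_K\le(1+C|\rho-1|)|z|_K$ for all vectors $\rho,z$. For a compact convex set $\mathcal C\subset\mathbb S^d$, put $G_{\mathcal C}(\Gamma)=\frac12\max_{c\in\mathcal C}c:\Gamma$. Constants $C$ may change from line to line.

## 2. Market model and problem formulation

### 2.1. Market model and preliminaries

Let $X$ be the canonical process on $\Omega=\{\omega\in C([0,T];\mathbb R^d):\omega_0=0\}$, with its right-continuous filtration. The discounted prices are $S=e^X$. The following assumption is always in force.

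**Assumption 1.** The sets $B,K\subset\mathbb R^d$ are compact and convex, and contain $0$ in their interiors. The set $\mathcal C$ is a nonempty compact convex set of positive definite matrices. The utility $U\in C^2(\mathbb R)$ is concave, with $U'>0$.

**The priors.** Let $\mathcal P(B,\mathcal C)$ be the set of laws under which

$$
dS_t=S_t(b_t\,dt+dM_t),\qquad d\langle M\rangle_t=c_t\,dt,\qquad (b_t,c_t)\in B\times\mathcal C, \tag{1}
$$

for a continuous martingale $M$. Write

$$
\mathcal Q(\mathcal C)=\mathcal P(\{0\},\mathcal C),\qquad \hat E_{\mathcal C}[\xi]=\sup_{Q\in\mathcal Q(\mathcal C)}E^Q[\xi].
$$

These sets of laws are convex and weakly compact [22]. The functional $\hat E_{\mathcal C}$ is the $G$-expectation that prices claims in the frictionless market with covariance set $\mathcal C$.

**Trading.** Buying a vector $n\in\mathbb R^d$ of shares costs $n\cdot S_t+\varepsilon|S_tn|_K$. This is the cone model of [13] with normalized dual cone $S_t(1+\varepsilon K)$. The usual proportional costs correspond to $K=[-1,1]^d$.

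A strategy is an adapted càdlàg process $h$ of finite variation, with $h_{0-}=0$. Its liquidation value is defined path by path by

$$
V_t(h)=\int_0^th\cdot dS-\varepsilon\int_{[0,t]}|S\,dh|_K-\varepsilon|-S_th_t|_K .
$$

The map $h\mapsto V(h)$ is superadditive and positively homogeneous. A strategy is admissible if $V(h)$ is quasi-surely bounded below by a constant.

### 2.2. The indifference price and two bounds

The set of priors contains martingale measures. An investor without a claim therefore cannot do better than $U(0)$, and the seller's indifference price of a bounded Borel claim $\xi$ is

$$
\pi_\varepsilon(\xi;B)=\inf\Big\{p:\ \inf_{P\in\mathcal P(B,\mathcal C)}E^P\big[U(p+V_T(h)-\xi)\big]\ge U(0)\text{ for some admissible }h\Big\}.
$$

Any initial wealth can be absorbed in $U$.

A *consistent model* is a filtered probability space satisfying the usual conditions, which carries a process $S=e^X$ as in (1) and a continuous local martingale $Z$ with $Z/S-1\in\varepsilon K$. By optional projection and the convexity of $B$, the law of $X$ belongs to $\mathcal P(B,\mathcal C)$. Let $\underline\pi_\varepsilon(\xi;B)$ be the supremum of $E[\xi]$ over consistent models. This is a sublinear functional of $\xi$.

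**Lemma 1.** (i) One has $\underline\pi_\varepsilon\le\pi_\varepsilon$.

(ii) For each $C_0$ there are $C,r_0>0$, depending only on $U$ and $C_0$, with the following property. Let $|\xi|,|p|\le C_0$ and $r\le r_0$, and let $h$ be any strategy. Suppose that under each prior there is a continuous process $N$, not necessarily adapted, with

$$
V_t(h)\ge-C_0-N_t,\qquad p+V_T(h)\ge\xi-N_T,\qquad E[N_T]\le0,\qquad E[\sup_tN_t^2]\le r .
$$

Then $\pi_\varepsilon(\xi;B)\le p+Cr$.

*Proof.* Normalize $U(0)=0$ and $U'(0)=1$.

(i) In a consistent model, integration by parts gives $V_t(h)\le\int_0^th_-\cdot dZ$. If $h$ is admissible, the right side is a local martingale bounded below, so $E[V_T(h)]\le0$. Since $U(x)\le x$, every acceptable $p$ satisfies $p\ge E[\xi]$.

(ii) Let $\tau=\inf\{t:V_t(h)<-C_0-1\}$. The strategy $h1_{[0,\tau)}$ has liquidation value at least $-C_0-1$. With capital $p+\delta$, where $\delta\in[0,1]$, the wealth $W$ left after paying $\xi$ is at least $-3C_0-1$.

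Put $N^*=\sup_t|N_t|$. On $\{N^*<1\}$ we have $\tau=\infty$ and $W\ge\delta-N_T$. Taylor's formula on this event, and the lower bound for $W$ on its complement, give

$$
U(W)\ge\delta-N_T-C\big(\delta^2+(N^*)^2\big).
$$

The expectation of the right side is nonnegative if $\delta=2Cr$ and $r$ is small. ∎

### 2.3. The frictionless market

Call $\xi$ *cylindrical* if $\xi=g(X_{t_1},\dots,X_{t_k})$, with $g$ bounded and Lipschitz and $0=t_0<\dots<t_k=T$. Put $\Gamma[u]=D^2u-\operatorname{diag}(Du)$ and consider

$$
\partial_tu+G_{\mathcal C}(\Gamma[u])=0. \tag{2}
$$

We use two known facts.

**(F1) Dynamic programming** [23, 24]. The bounded viscosity solution of (2) with a bounded Lipschitz terminal value $f$ at time $s$ is $\hat E_{\mathcal C}[f(x+X_{s-t})]$. For a cylindrical claim, solving backwards gives functions $u_j(t,x)$, $t\le t_j$, which depend on the fixings $X_{t_1},\dots,X_{t_{j-1}}$ as parameters. They are bounded, Lipschitz in $x$ and in the fixings, and $\frac12$-Hölder in $t$. They match at the fixing dates, and $u_1(0,0)=\hat E_{\mathcal C}[\xi]$.

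**(F2) Interior regularity.** Equation (2) is convex and uniformly parabolic, so the Evans–Krylov estimate applies; see [29] and [24, Appendix C]. For some $\varsigma>0$ and every $\delta>0$, the function $u_j$ is bounded in $C^{1+\varsigma/2,\,2+\varsigma}([-1,t_j-\delta]\times\mathbb R^d)$. Applying the estimate on cylinders of radius comparable to $\sqrt{t_j-t}$ gives, for $-1\le s<t<t_j$,

$$
|D^2u_j(t,x)|\le\frac{C}{\sqrt{t_j-t}},\qquad |Du_j(t,x)-Du_j(s,x)|\le C\sqrt{\frac{t-s}{t_j-t}} .
$$

All these bounds are uniform in the fixings.

On $[t_{j-1},t_j)$, define the value, the delta and the cash gamma of $\xi$ by

$$
\Pi_t=u_j(t,X_t),\qquad \Delta_t=Du_j(t,X_t)/S_t,\qquad \Gamma_t=\Gamma[u_j](t,X_t).
$$

Each $\Gamma_t$ is continuous on $\Omega$, and $|\Gamma_t|\le C(t_j-t)^{-1/2}$. Put $\Theta(\Gamma,c)=G_{\mathcal C}(\Gamma)-\frac12c:\Gamma\ge0$. Under every prior, Itô's formula gives

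$$
\Pi_t=\hat E_{\mathcal C}[\xi]+\int_0^t\Delta\cdot dS-A_t,\qquad A_t=\int_0^t\Theta(\Gamma_s,c_s)\,ds,\qquad \Pi_T=\xi. \tag{3}
$$

## 3. Asymptotic indifference prices

### 3.1. A cell problem

Let $\Phi$ be the set of $\varphi\in C^\infty(\mathbb R^d)$ whose Hessian is positive definite on $K$. For $\Gamma\in\mathbb S^d$ and $\alpha\in\mathbb R^{d\times d}$, define

$$
\Lambda(\Gamma,\alpha,\mathcal C)=\inf_{\varphi\in\Phi}\max_{y\in K}\Big\{|D\varphi(y)+\Gamma y|_B+G_{\mathcal C}\big(\Gamma+\alpha^\top D^2\varphi(y)^{-1}\alpha\big)\Big\}. \tag{4}
$$

The two cases we need are

$$
G(\Gamma)=\Lambda(\Gamma,\Gamma,\mathcal C),\qquad H(\alpha)=\Lambda(0,\alpha,\{I\}).
$$

The *effective covariance set* is

$$
\mathcal A=\{a\in\mathbb S^d:\ \tfrac12a:\Gamma\le G(\Gamma)\text{ for all }\Gamma\in\mathbb S^d\}.
$$

When $B=\prod_i[-\kappa_i^-,\kappa_i^+]$ and $K=\prod_iK_i$ are boxes, we write $\kappa_i$ for the harmonic mean of $\kappa_i^-$ and $\kappa_i^+$, and $\lambda_i$ for half the length of $K_i$.

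**Proposition 1.** (i) The set $\mathcal A$ is a compact convex set of positive definite matrices, and $G=G_{\mathcal A}$. Moreover, $\mathcal C$ lies in the interior of $\mathcal A$.

(ii) If $d=1$, then

$$
\mathcal A=\Big\{a>0:\ \min_{c\in\mathcal C}\Big(a-c-c\log\frac ac\Big)\le2\kappa\lambda\Big\}.
$$

(iii) The function $H$ is finite and sublinear, and $H(\alpha)>0$ for $\alpha\neq0$. If $B$ and $K$ are boxes and $\alpha^i$ denotes the $i$-th row of $\alpha$, then

$$
H(\alpha)=\sum_{i=1}^d\sqrt{\kappa_i\lambda_i}\,|\alpha^i| .
$$

The proof is in the Appendix. The expression minimized in (ii) is $2c$ times the relative entropy of $\mathcal N(0,a)$ with respect to $\mathcal N(0,c)$.

### 3.2. Large drift uncertainty

**Theorem 1.** Under Assumption 1, for every bounded continuous $\xi:\Omega\to\mathbb R$,

$$
\lim_{\varepsilon\downarrow0}\pi_\varepsilon(\xi;\varepsilon^{-1}B)=\hat E_{\mathcal A}[\xi].
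$$

**Remark 1.** The price needs a time of order $\varepsilon^2$ to cross the spread. The scaling says that, over this time, the unknown drift is comparable to the noise. If $\mathcal C$ is a single matrix, all the priors are equivalent. The limiting family $\mathcal Q(\mathcal A)$ is nevertheless non-dominated, since $\mathcal A$ has interior points.

As in [13], the seller may also trade finitely many options statically.

**Corollary 1.** Let $\xi,\zeta_1,\dots,\zeta_e$ be bounded and continuous, and let $\zeta_i$ have bid and ask prices $-s_i$ and $s_i$. Suppose that some $Q_0\in\mathcal Q(\mathcal C)$ satisfies $|E^{Q_0}[\zeta_i]|<s_i$ for all $i$. Then the semi-static price

$$
\inf_{z\in\mathbb R^e}\Big\{\pi_\varepsilon(\xi-z\cdot\zeta;\varepsilon^{-1}B)+\sum_is_i|z_i|\Big\}
$$

converges to $\max\{E^Q[\xi]:Q\in\mathcal Q(\mathcal A),\ |E^Q[\zeta_i]|\le s_i\text{ for all }i\}$.

*Proof.* The functions of $z$ are Lipschitz uniformly in $\varepsilon$. They are uniformly coercive, by Lemma 1(i) applied to $Q_0$. By Theorem 1, their infima converge to $\inf_z\{\hat E_{\mathcal A}[\xi-z\cdot\zeta]+\sum_is_i|z_i|\}$. Now apply the minimax theorem on the compact convex set $\mathcal Q(\mathcal A)$. ∎

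### 3.3. Fixed uncertainty and Leland's formula

**Assumption 2.** For each $\Gamma\neq0$, the map $c\mapsto c:\Gamma$ has a unique maximizer $c(\Gamma)$ on $\mathcal C$.

This holds if $d=1$, if $\mathcal C$ is a single matrix, or if $\mathcal C$ is a strictly convex body in $\mathbb S^d$. It implies that $c(\cdot)$ is continuous away from $0$. Put

$$
\alpha(\Gamma)=\Gamma c(\Gamma)^{1/2},\qquad \alpha(0)=0,\qquad \ell(\Gamma)=H(\alpha(\Gamma)).
$$

Both functions are continuous and positively homogeneous.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\xi$ be cylindrical. Let $\mathcal Q^*$ be the set of maximizers of $E^Q[\xi]$ over $\mathcal Q(\mathcal C)$. Then

$$
\pi_\varepsilon(\xi;B)=\hat E_{\mathcal C}[\xi]+\sqrt\varepsilon\,\max_{Q\in\mathcal Q^*}E^Q\Big[\int_0^T\ell(\Gamma_t)\,dt\Big]+o(\sqrt\varepsilon).
$$

The coefficient of $\sqrt\varepsilon$ is positive unless $\xi$ is constant. If $B$ and $K$ are boxes, then

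$$
\ell(\Gamma)=\sum_{i=1}^d\sqrt{\kappa_i\lambda_i\,\big(\Gamma c(\Gamma)\Gamma\big)_{ii}} .
$$

**Remark 2.** Let $d=1$ and $\mathcal C=\{\sigma^2\}$. The correction is then $\sigma\sqrt{\varepsilon\kappa\lambda}\,E\int_0^T|\Gamma_t|\,dt$. For a put, $\Gamma\ge0$ and $\sigma E\int_0^T\Gamma_t\,dt$ is the vega. In terms of the Black–Scholes price,

$$
\pi_\varepsilon=\mathrm{BS}\big(\sigma+\sqrt{\varepsilon\kappa\lambda}\big)+o(\sqrt\varepsilon).
$$

For example, a half-spread of $0.1\%$ and a drift bound of $10\%$ per year give a first order markup of one volatility point.

**Remark 3.** Both theorems use that $0$ is interior to $B$. They say nothing about a seller who is sure of the sign of some excess return.

## 4. Proof of main results

We first extract a trading rule and a family of consistent models from (4). They give the upper and the lower bound in each theorem.

### 4.1. The two sides of the cell problem

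Fix $\Gamma$ and $\alpha$. For a symmetric $2d\times2d$ matrix $\mathbf M$, write

$$
\mathbf M=\begin{pmatrix}c&m^\top\\ m&v\end{pmatrix},\qquad F(\mathbf M)=\tfrac12\Gamma:(c+v)+\alpha:m .
$$

**Lemma 2.** One has

$$
\Lambda(\Gamma,\alpha,\mathcal C)=\inf_{\chi\in C^\infty(\mathbb R^d)}\ \sup\Big\{F(\mathbf M)-b\cdot D\chi(y)+\tfrac12v:D^2\chi(y)\Big\},
$$

where the supremum is over $y\in K$, $b\in B$ and $\mathbf M\ge0$ with $c\in\mathcal C$.

*Proof.* With $\varphi=-\chi-\frac12\Gamma y\cdot y$, the expression in braces equals

$$
b\cdot(D\varphi+\Gamma y)+\tfrac12\Gamma:c+\alpha:m-\tfrac12v:D^2\varphi .
$$

The supremum is infinite unless $D^2\varphi\ge0$ on $K$. Adding $\delta|y|^2$ to $\varphi$ raises it by at most $C\delta$, so we may restrict to $\varphi\in\Phi$. The condition $\mathbf M\ge0$ means $v\ge mc^{-1}m^\top$. The last two terms are therefore largest for $m=(D^2\varphi)^{-1}\alpha c$ and $v=mc^{-1}m^\top$, where they equal $\frac12c:\alpha^\top(D^2\varphi)^{-1}\alpha$. ∎

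**Definition 1.** Let $W=(W^1,W^2)$ be a Brownian motion in $\mathbb R^d\times\mathbb R^d$. A *$\mathcal C$-cycle* of length $\tau>0$ consists of bounded processes $b$, $\sigma=(c^{1/2},0)$ and $\beta=(\beta^1,\beta^2)$ on $[0,\tau]$, progressively measurable for $W$, with $\sigma$ and $\beta$ valued in $\mathbb R^{d\times2d}$. We require that, for some $q<1$,

$$
b_t\in qB,\qquad c_t\in\mathcal C,\qquad Y_t:=-\int_0^tb\,ds+\int_0^t\beta\,dW\in qK,\qquad Y_\tau=0 .
$$

We write $\mathbf M_t$ for the matrix with blocks $c=\sigma\sigma^\top$, $m=\beta\sigma^\top$ and $v=\beta\beta^\top$.

The process $Y$ will be the position of the fictitious price within the spread.

**Lemma 3.** For each $\delta>0$ there is a $\mathcal C$-cycle with

$$
\tau^{-1}E\int_0^\tau F(\mathbf M_t)\,dt\ge\Lambda(\Gamma,\alpha,\mathcal C)-\delta .
$$

*Proof.* Fix $p<\Lambda(\Gamma,\alpha,\mathcal C)$. We construct cycles whose average comes arbitrarily close to being at least $p$.

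*Step 1: A stationary measure.* Consider the closed convex cone

$$
\mathcal K=\{(w,j,\mathbf M):\ w\ge0,\ j\in wB,\ \mathbf M\ge0,\ c\in w\mathcal C\}
$$

and its compact section $\mathcal K_1=\{w+\operatorname{tr}\mathbf M=1\}$. Put $\mathcal L\chi=-j\cdot D\chi(y)+\frac12v:D^2\chi(y)$. By Lemma 2, for every $\chi$ the maximum of $F-pw+\mathcal L\chi$ on $K\times\mathcal K_1$ is nonnegative. The minimax theorem gives a probability $\nu$ on $K\times\mathcal K_1$ with

$$
\int\mathcal L\chi\,d\nu=0\quad\text{for all }\chi,\qquad \int F\,d\nu\ge p\int w\,d\nu . \tag{5}
$$

If $w=0$ held $\nu$-a.e., then $j$ and $c$ would vanish, and $\chi=|y|^2$ would give $v=0$. This is impossible on $\mathcal K_1$. Hence $\int w\,d\nu>0$.

*Step 2: Smoothing.* We make three changes. Each preserves the first relation in (5), and changes the ratio $\int F/\int w$ by as little as we wish.

1. Replace $(y,j,m,v)$ by $(q_0y,q_0j,q_0m,q_0^2v)$, with $q_0<1$ close to $1$.
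2. Take the $y$-marginal of the vector measure $(w,j,\mathbf M)\,d\nu$, and convolve it with a smooth kernel of small support. This gives a smooth $\mathcal K$-valued function of $y$, supported in the interior of $qK$ for some $q\in(q_0,1)$.
3. Add a small positive multiple of the constant $(1,0,\operatorname{diag}(c_0,0))$, with $c_0\in\mathcal C$. Integrals are now taken over $qK$.

The function $w(y)$ is now bounded away from $0$. Put $b=j/w$, and divide $\mathbf M$ by $w$. The resulting coefficients are smooth, with $b\in qB$ and $c\in\mathcal C$. Moreover $b,m,v$ vanish outside a compact subset of the interior of $qK$.

Set $\beta^1=mc^{-1/2}$ and $\beta^2=(v-mc^{-1}m^\top)^{1/2}$. These are Lipschitz, because the square root of a nonnegative matrix function with bounded second derivatives is Lipschitz [28, Theorem 5.2.3]. Thus

$$
dY=-b(Y)\,dt+\beta(Y)\,dW
$$

has unique strong solutions, and they do not leave $qK$. Its generator integrates to zero against the probability $\mu(dy)\propto w(y)1_{qK}(y)\,dy$. By Echeverría's theorem [16, Theorem 4.9.17], this implies that $\mu$ is invariant.

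*Step 3: Closing the cycle.* Stay at $0$ for one unit of time, and use $W$ on that interval to sample a point with law $\mu$. Move to this point at constant velocity, with $\beta=0$, slowly enough that $b\in qB$. Run the diffusion for a time $\tau_1$, and return to $0$ in the same way. As $\tau_1\to\infty$, the average of $F$ tends to $\int F\,d\mu$. ∎

The next lemma passes from the position in the spread to the portfolio by a Legendre transform. The same passage occurs in the dynamic programming of [13].

**Lemma 4.** Let $\varphi\in\Phi$ and $\eta\in(0,1]$. There is a nonanticipative rule that assigns to each continuous path $J$, with $J_0=0$, a step path $\theta$ with $\theta_{0-}=0$ and a $K$-valued path $y$, such that $z=J-\theta$ satisfies $|z-D\varphi(y)|\le\eta$. If $J$ is a continuous semimartingale, then

$$
\int_{[0,t]}|d\theta|_K\le C+\int_0^ty\cdot dJ+\frac12\int_0^tD^2\varphi(y)^{-1}:d\langle J\rangle, \tag{6}
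$$

where $C$ depends only on $\varphi$ and $K$.

*Proof.* Let $\psi(z)=\max_{y\in K}\{z\cdot y-\varphi(y)\}$. By strong convexity, the maximizer $y(z)$ is unique and Lipschitz, and $D\psi=y$. The vector $n(z)=z-D\varphi(y(z))$ lies in the normal cone of $K$ at $y(z)$. Hence $y(z-n(z))=y(z)$, and

$$
n(z-n(z))=0,\qquad \psi(z)-\psi(z-n(z))=|n(z)|_K . \tag{7}
$$

Normal cones are monotone, so $(n(z')-n(z))\cdot(y(z')-y(z))\ge0$. At a point where $P=D^2\psi(z)$ exists, this gives $P\ge P\,D^2\varphi(y(z))\,P$. Therefore

$$
D^2\psi(z)\le D^2\varphi(y(z))^{-1}\quad\text{a.e.} \tag{8}
$$

Keep $\theta$ constant while $|n(z_t)|<\eta$. Whenever $|n(z_t)|\ge\eta$, add $n(z_t)$ to $\theta$. Put $y_t=y(z_t)$. Since $n$ is Lipschitz and $J$ is continuous, there are finitely many jumps on bounded intervals. The process $z$ is bounded.

Between jumps, apply Itô's formula to mollifications of $\psi$, and pass to the limit using the continuity of the right side of (8). At the jumps, use (7). This gives (6). ∎

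### 4.2. Proof of Theorem 1

In this subsection the drift set is $\varepsilon^{-1}B$. We use (F1) and (F2) with $\mathcal A$ in place of $\mathcal C$, which Proposition 1(i) allows.

**The upper bound.**

**Lemma 5.** Let $u\in C^{1,2}([s,s']\times\mathbb R^d)$ satisfy $\partial_tu+G(\Gamma[u])\le0$. Suppose that $u,\partial_tu,Du,D^2u$ are bounded and uniformly continuous. For each $\delta>0$ there is $C$ such that, for all small $\varepsilon$, some strategy $h$ vanishing before $s$ has the following property. Under each prior,

$$
V_t(h)\ge u(t,X_t)-u(s,X_s)-\delta-N_t,\qquad s\le t\le s',
$$

for a continuous martingale $N$ with $N_s=0$ and $\langle N\rangle\le C\varepsilon^2$. The function $u$ may depend measurably on the path up to time $s$, provided that its bounds and moduli of continuity are uniform.

*Proof.* Choose a finite set of matrices such that each value $\Gamma$ of $\Gamma[u]$ is assigned, in a Borel way, a member $\Gamma'$ with

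$$
\Gamma+4\delta I\le\Gamma'\le\Gamma+5\delta I .
$$

For each $\Gamma'$, choose $\varphi\in\Phi$ for which the maximum defining $G(\Gamma')$ in (4) is less than $G(\Gamma')+\delta$. By continuity, this bound and the positivity of $D^2\varphi$ persist on $K'=(1+\delta')K$ for some $\delta'>0$. We then fix a small $\eta>0$, depending on these choices but not on $\varepsilon$.

Divide time into blocks. In a block starting at $\tau$, put $\rho=S/S_\tau$ and $x=\rho-1$. The block is completed when $|x|=\eta$ or $t-\tau=\eta^2$. Each path has finitely many blocks. Let $\Gamma'$ be assigned to $\Gamma[u](\tau,X_\tau)$, and put $p=Du(\tau,X_\tau)$. Since $\partial_tu(\tau,X_\tau)\le-G(\Gamma')+5\delta G(I)$, Taylor's formula gives, for small $\eta$,

$$
u(t,X_t)-u(\tau,X_\tau)\le p\cdot x+\tfrac12\Gamma'x\cdot x-\delta|x|^2-\big(G(\Gamma')-\delta-5\delta G(I)\big)(t-\tau). \tag{9}
$$

Apply Lemma 4, on $K'$, to $J=\Gamma'x/\varepsilon$. Hold $(p+\varepsilon\theta)/S_\tau$ shares during the block, and liquidate at its end. Opening and closing the position cost at most $C\varepsilon$. A jump of $\theta$ costs $\varepsilon^2|\rho\,d\theta|_K$, which is at most $\varepsilon^2|d\theta|_{K'}$ for small $\eta$.

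Now use $\varepsilon\theta=\Gamma'x-\varepsilon z$, Itô's formula for $\frac12\Gamma'x\cdot x$, and (6). The liquidation value of the block is at least

$$
p\cdot x+\tfrac12\Gamma'x\cdot x-C\varepsilon-\int_\tau^t\varepsilon(z+\Gamma'y)\cdot dx-\frac12\int_\tau^t\big(\Gamma'+\Gamma'D^2\varphi(y)^{-1}\Gamma'\big):d\langle x\rangle .
$$

Here $dx=\rho(b\,dt+dM)$, with $\varepsilon b\in B$ and $|\rho-1|\le\eta$. Also $|z-D\varphi(y)|\le\eta$. For small $\eta$, the two integrals therefore sum to at most $(G(\Gamma')+2\delta)(t-\tau)+N_t-N_\tau$, where $dN=\varepsilon\rho(z+\Gamma'y)\cdot dM$.

By (9), the value of the block is at least

$$
u(t,X_t)-u(\tau,X_\tau)+\big[\delta(|x|^2+t-\tau)-C\varepsilon\big]-(4+5G(I))\delta(t-\tau)-(N_t-N_\tau).
$$

For a completed block the bracket is at least $\delta\eta^2-C\varepsilon$, which is nonnegative for small $\varepsilon$. Sum over the blocks and rename $\delta$. ∎

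Say that a bounded claim $\xi$ is *hedgeable at $p$* if for each $\delta>0$ there is $C$ such that, for all small $\varepsilon$, some strategy satisfies under each prior

$$
V_t\ge-C-N_t,\qquad p+\delta+V_T\ge\xi-N_T,
$$

for a continuous martingale $N$ with $N_0=0$ and $\langle N\rangle_T\le C\varepsilon^2$. This property is stable under sums and positive multiples. By Lemma 1(ii), it implies $\limsup_{\varepsilon}\pi_\varepsilon(\xi)\le p$.

*Step 1: Cylindrical claims.* On $[t_{j-1},t_j]$, apply Lemma 5 to $\tilde u_j(t,x)=u_j(t-\delta,x)$. By (F1),

$$
\Big|\sum_j\big(\tilde u_j(t_j,X_{t_j})-\tilde u_j(t_{j-1},X_{t_{j-1}})\big)-\xi+\hat E_{\mathcal A}[\xi]\Big|\le C\sqrt\delta . \tag{10}
$$

Hence $\xi$ is hedgeable at $\hat E_{\mathcal A}[\xi]$.

*Step 2: Oscillations.* The priors are not tight as $\varepsilon\to0$, so large oscillations must be hedged. Let $t_j=jT/n$ and $r>0$. Let $O_j$ be the event that $|X-X_{t_{j-1}}|$ reaches $r$ on $[t_{j-1},t_j]$.

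Let $u$ solve $\partial_tu+G(\Gamma[u])=0$ with terminal value $1\wedge(|x|/r)^4$ at time $t_j+T/n$. Then $u\ge0$ and $u(t_{j-1},0)\le Cr^{-4}n^{-2}$. For large $n$, also $u\ge\frac12$ on $[t_{j-1},t_j]\times\{|x|=r\}$. Apply Lemma 5 to $u(t,\cdot-X_{t_{j-1}})$, and liquidate when $r$ is reached or at $t_j$. This shows that $1_{O_j}$ is hedgeable at $2Cr^{-4}n^{-2}$.

*Step 3: Continuous claims.* First let $\xi$ be bounded and Lipschitz. Let $\xi^n$ be its value at the linear interpolation of $X$ on the grid of Step 2. Then $\xi^n$ is cylindrical, $\hat E_{\mathcal A}[\xi^n]\to\hat E_{\mathcal A}[\xi]$, and

$$
\xi\le\xi^n+Cr+C\sum_{j=1}^n1_{O_j}.
$$

Letting $n\to\infty$ and then $r\to0$ gives

$$
\limsup_{\varepsilon\downarrow0}\pi_\varepsilon(\xi)\le\hat E_{\mathcal A}[\xi]. \tag{11}
$$

A bounded continuous claim is a decreasing limit of bounded Lipschitz claims. By Dini's theorem on $\mathcal Q(\mathcal A)$, (11) extends to it.

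**The lower bound.**

*Step 4: Cylindrical claims.* Fix $\delta$, and take $\tilde u_j$ from Step 1. When $\alpha=\Gamma$, one has $F(\mathbf M_t)=\frac12\Gamma:a_t$ with $a=(\sigma+\beta)(\sigma+\beta)^\top$. The values of $\Gamma[\tilde u_j]$ are bounded and $G$ is continuous. Lemma 3 therefore gives finitely many $\mathcal C$-cycles such that each of these values $\Gamma$ is assigned, in a Borel way, a cycle with

$$
\tau^{-1}E\int_0^\tau\tfrac12\Gamma:a_t\,dt\ge G(\Gamma)-\delta .
$$

We build a model on a space carrying $W$, starting from $Y_0=0$ and $Z_0=1$. At a starting time $s\in[t_{j-1},t_j)$, select the cycle assigned to $\Gamma[\tilde u_j](s,X_s)$. Run it on $[s,s+\varepsilon^2\tau]$, driven by $\varepsilon^{-1}(W_{s+\varepsilon^2\cdot}-W_s)$, and then start again. If the selected cycle does not fit before $t_j$, wait until $t_j$ with $b=0$, $\beta=0$ and a fixed $c\in\mathcal C$. In the original time scale,

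$$
\varepsilon\,dY=-\varepsilon^{-1}b\,dt+\beta\,dW,\qquad dZ=Z\,(\sigma+\beta)\,dW,\qquad S=Ze^{-\varepsilon Y}.
$$

The returns of $S$ have covariance $c\in\mathcal C$ and drift $\varepsilon^{-1}b+O(1)$. Also $Z/S-1=\varepsilon Y+O(\varepsilon^2)$. Since $b\in qB$ and $Y\in qK$ with $q<1$, this is a consistent model for small $\varepsilon$.

At the ends of each cycle, $X=\log Z$. The drift of $\tilde u_j(t,\log Z_t)$ is $\partial_t\tilde u_j+\frac12a_t:\Gamma[\tilde u_j]$. The coefficients of $\log Z$ are bounded and the derivatives of $\tilde u_j$ are uniformly continuous. We may therefore freeze these derivatives at the start of the cycle. The conditional expected increment over a cycle is then at least $-(\delta+o(1))\varepsilon^2\tau$, uniformly. The waiting periods contribute $O(\varepsilon^2)$. With (10), we obtain

$$
\underline\pi_\varepsilon(\xi)\ge E[\xi]\ge\hat E_{\mathcal A}[\xi]-C\sqrt\delta-\delta T-o(1).
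$$

*Step 5: Continuous claims.* Let $\xi$ be bounded and continuous. By tightness and the Stone–Weierstrass theorem, there is a cylindrical $\xi'$ with $\hat E_{\mathcal A}[|\xi-\xi'|]\le\delta$. Sublinearity and Lemma 1(i) give

$$
\pi_\varepsilon(\xi)\ge\underline\pi_\varepsilon(\xi)\ge\underline\pi_\varepsilon(\xi')-\pi_\varepsilon(\xi'-\xi).
$$

By Step 4 and (11), the lower limit is at least $\hat E_{\mathcal A}[\xi]-2\delta$. ∎

### 4.3. Proof of Theorem 2

The drift set is now $B$. Write $\|\cdot\|_p$ for the supremum of the $L^p$ norms over $\mathcal P(B,\mathcal C)$. The running maxima of $S$ and $1/S$ have finite norms for all $p<\infty$. Put

$$
\pi_0=\hat E_{\mathcal C}[\xi],\qquad L=\int_0^T\ell(\Gamma_t)\,dt,\qquad L^*=\max_{Q\in\mathcal Q^*}E^Q[L].
$$

By (F2), $L$ is bounded and continuous on $\Omega$, so the maximum is attained.

**Reduction to a piecewise constant gamma.** Extend processes by $0$ to negative times. Call a progressively measurable process $R$ with bounded paths *regular* if $\|\sup_t|R_t|\|_4<\infty$ and, for some finite set $\mathcal T\supset\{0,T\}$,

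$$
\|R_t-R_{t-\delta}\|_4\le C\sqrt{\delta/\operatorname{dist}(t,\mathcal T)},\qquad t\in[0,T],\ \delta\in(0,1].
$$

For a regular process, the quantity

$$
[R]=\limsup_{\delta\downarrow0}\delta^{-1/2}\int_0^T\|R_t-R_{t-\delta}\|_4\,dt
$$

is finite. By (F2), the delta of a cylindrical claim is regular.

**Lemma 6.** Let $R$ be regular and $\bar R_t=\varepsilon^{-1}\int_{t-\varepsilon}^tR_s\,ds$. Under each prior,

$$
\int_0^tR\cdot dS-V_t(\bar R)\le\mathcal R+N_t .
$$

Here $\mathcal R\ge0$ is a random variable with $\|\mathcal R\|_2\le C[R]\sqrt\varepsilon+o(\sqrt\varepsilon)$, and $C$ does not depend on $R$. The process $N$ is a martingale with $N_0=0$ and $E[\sup_tN_t^2]=O(\varepsilon|\log\varepsilon|)$, uniformly over priors. Moreover, uniformly over consistent models,

$$
\Big|E\int_0^TR\cdot dS\Big|\le C[R]\sqrt\varepsilon+o(\sqrt\varepsilon). \tag{12}
$$

*Proof.* Since $\varepsilon\,d\bar R_t=(R_t-R_{t-\varepsilon})\,dt$, we may take $N=\int S(R-\bar R)\cdot dM$ and

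$$
\mathcal R=C\int_0^T|S_t|\big(|R_t-\bar R_t|+|R_t-R_{t-\varepsilon}|\big)\,dt+C\varepsilon\sup_t|S_t|\sup_t|R_t| .
$$

The inequalities of Minkowski and Hölder give the bound for $\mathcal R$. Doob's inequality gives

$$
E[\sup_tN_t^2]\le C\int_0^T\min\{1,\varepsilon/\operatorname{dist}(t,\mathcal T)\}\,dt=O(\varepsilon|\log\varepsilon|).
$$

In a consistent model, $V_T(\bar R)\le\int_0^T\bar R\cdot dZ$. This integral has mean zero, since integration by parts shows that its running supremum in absolute value is integrable. Applying the first assertion to $R$ and $-R$ gives (12). ∎

Take deterministic grids, indexed by $n$, which contain the fixing dates and have mesh tending to $0$. Let $\lfloor t\rfloor$ be the last grid point not after $t$, and put

$$
\Gamma^n_t=\Gamma_{\lfloor t\rfloor},\qquad \rho_t=S_t/S_{\lfloor t\rfloor},\qquad \Delta^n_t=\int_0^t\frac{\Gamma^n_s\,dX_s}{S_{\lfloor s\rfloor}},\qquad R^n=\Delta-\Delta^n .
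$$

The integral is a finite sum, so it is defined path by path. Both $|\Gamma_t|$ and $|\Gamma^n_t|$ are at most $C(t_j-t)^{-1/2}$ on $[t_{j-1},t_j)$. By (F2), dominated convergence and the Burkholder–Davis–Gundy inequality,

$$
\int_0^T\|f(\Gamma^n_t)-f(\Gamma_t)\|_p\,dt\to0,\qquad \big\|\sup_t|\rho_t-1|\big\|_p\to0, \tag{13}
$$

for every $p<\infty$ and every continuous, positively homogeneous $f$.

The process $R^n$ is regular. For $t$ outside the grid, (F2) gives, in $\|\cdot\|_4$,

$$
\Delta_t-\Delta_{t-\delta}=\Gamma_{t-\delta}(X_t-X_{t-\delta})/S_{t-\delta}+o(\sqrt\delta).
$$

Regularity allows the reverse Fatou lemma, and we obtain

$$
[R^n]\le C\int_0^T\big\|\operatorname{diag}(S_t)^{-1}\Gamma_t-\operatorname{diag}(S_{\lfloor t\rfloor})^{-1}\Gamma^n_t\big\|_8\,dt\to0 . \tag{14}
$$

**The upper bound.** Fix $\eta\in(0,1)$. Below, $C$ does not depend on $\eta$, $n$ or $\varepsilon$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on all choices made before $\varepsilon$.

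*Step 1: Choice of the functions $\varphi$.* There are a constant $\mu$ and a finite subset of $\Phi$ such that each $\Gamma$ with $|\Gamma|=1$ is assigned, in a Borel way, a member $\varphi$ with

$$
|D\varphi(y)|_B+\tfrac12c:\Gamma D^2\varphi(y)^{-1}\Gamma\le\ell(\Gamma)+2\eta+\mu\,\Theta(\Gamma,c),\qquad y\in K,\ c\in\mathcal C. \tag{15}
$$

Indeed, the definition of $\ell$ and the compactness of the sphere give finitely many $\varphi$ for which the left side is at most $\ell(\Gamma)+\eta$ at $c=c(\Gamma)$. It is then at most $\ell(\Gamma)+2\eta$ whenever $|c-c(\Gamma)|<\eta'$, for some $\eta'>0$. On the compact set of remaining pairs $(\Gamma,c)$, Assumption 2 bounds $\Theta$ away from $0$. So (15) holds for large $\mu$.

*Step 2: Tracking $\Delta^n$.* Consider a grid interval starting at $s$, and put $\gamma=|\Gamma_s|$. If $\gamma=0$, hold $h=\Delta^n_s$. Otherwise apply Lemma 4, with the $\varphi$ assigned to $\Gamma_s/\gamma$, to

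$$
J=\frac{\Gamma_s(X-X_s)}{\gamma\sqrt\varepsilon},
$$

and hold $h=\Delta^n_s+\gamma\sqrt\varepsilon\,\theta/S_s$. Then

$$
(\Delta^n-h)\cdot dS=\gamma\sqrt\varepsilon\,\rho z\cdot(b\,dt+dM).
$$

Put $\bar\rho=1+C\sup_t|\rho_t-1|$. The drift above is at most $\gamma\sqrt\varepsilon\,\bar\rho\,(|D\varphi(y)|_B+C\eta)$. Trading within the interval costs at most $\gamma\varepsilon^{3/2}\bar\rho\int|d\theta|_K$, which we bound by (6).

The first two terms of (6), the trades at grid points, and the liquidation cost contribute $O(\varepsilon)$ in $\|\cdot\|_2$, uniformly in time. By (15) and homogeneity,

$$
\int_0^t\Delta^n\cdot dS-V_t(h)\le\sqrt\varepsilon\,\bar\rho\int_0^t\big(\ell(\Gamma^n)+C\eta|\Gamma^n|+\mu\Theta(\Gamma^n,c)\big)\,ds+O(\varepsilon)+N_t,
$$

where $N$ is a martingale with $E[\sup_tN_t^2]=O(\varepsilon)$. Using (13) and (14), fix $n$ so large that $[R^n]\le\eta$ and, for small $\varepsilon$,

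$$
\int_0^t\Delta^n\cdot dS-V_t(h)\le\sqrt\varepsilon\,(L+\mu A_t)+\mathcal R+N_t,\qquad \|\mathcal R\|_2\le C\eta\sqrt\varepsilon . \tag{16}
$$

*Step 3: Hedging the cost $L$.* Let $Q_a$ maximize $E^Q[\xi+aL]$ over $\mathcal Q(\mathcal C)$. As $a\downarrow0$, all limit points of $Q_a$ lie in $\mathcal Q^*$. We can therefore fix $a>0$ with

$$
\hat E_{\mathcal C}[\xi+aL]\le\pi_0+a(L^*+\eta).
$$

Choose a cylindrical $L'$ with $\|L-L'\|_2\le\eta$. Let $\Pi'$ and $\Delta'$ be the value and the delta of $\xi+aL'$. Put $\vartheta=\sqrt\varepsilon/a$ and $\Pi^\varepsilon=(1-\vartheta)\Pi+\vartheta\Pi'$. For small $\varepsilon$ this process is uniformly bounded, and

$$
\Pi^\varepsilon_T=\xi+\sqrt\varepsilon L',\qquad \Pi^\varepsilon_0\le\pi_0+\sqrt\varepsilon\,(L^*+2\eta).
$$

By (3),

$$
\Pi^\varepsilon_t-\Pi^\varepsilon_0\le\int_0^t\big(\Delta^n+R^n+\vartheta(\Delta'-\Delta)\big)\cdot dS-(1-\vartheta)A_t .
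$$

Use the strategy $h^\varepsilon=h+\overline{R^n}+\vartheta\,\overline{(\Delta'-\Delta)}$. For small $\varepsilon$ we have $1-\vartheta\ge\mu\sqrt\varepsilon$. Superadditivity, (16) and Lemma 6 then give

$$
V_t(h^\varepsilon)\ge\Pi^\varepsilon_t-\Pi^\varepsilon_0-\sqrt\varepsilon L'-\mathcal R'-N'_t .
$$

Here $\|\mathcal R'\|_2\le C\eta\sqrt\varepsilon$, and $N'$ is a martingale from $0$ with $E[\sup_t(N'_t)^2]=O(\varepsilon|\log\varepsilon|)$.

Apply Lemma 1(ii) with $p=\Pi_0^\varepsilon+C\eta\sqrt\varepsilon$ and the process $N'+\mathcal R'-C\eta\sqrt\varepsilon$. It yields

$$
\pi_\varepsilon(\xi;B)\le\pi_0+\sqrt\varepsilon\,(L^*+C\eta)+O(\varepsilon|\log\varepsilon|).
$$

**The lower bound.** Take $Q\in\mathcal Q^*$ with $E^Q[L]=L^*$. By (3), $A_T=0$ under $Q$. By Assumption 2, it follows that

$$
\Gamma_tc_t^{1/2}=\alpha(\Gamma_t)\qquad Q\otimes dt\text{-a.e.} \tag{17}
$$

Put $W^1=\int c^{-1/2}dM$, and enlarge the space by an independent Brownian motion $W^2$.

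*Step 4: Consistent models.* Fix $\eta>0$. Lemma 3 gives finitely many $\{I\}$-cycles such that each $\Gamma$ is assigned, in a Borel way, a cycle with

$$
\alpha(\Gamma):\bar\beta\ge\ell(\Gamma)-\eta|\Gamma|,\qquad \bar\beta=\tau^{-1}E\int_0^\tau\beta^1_t\,dt . \tag{18}
$$

Now fix $n$. On a grid interval starting at $s$, repeat the cycle assigned to $\Gamma_s$ on consecutive periods of length $\varepsilon\tau$, driven by the rescaled increments of $W$. Put $b=0$ and $\beta=0$ on the remainder of the interval. Then $\varepsilon\,dY=-b\,dt+\sqrt\varepsilon\,\beta\,dW$. The process $Z=S(1+\varepsilon Y)$ satisfies

$$
dZ/S=\operatorname{diag}(1+\varepsilon Y)\,c^{1/2}dW^1+\sqrt\varepsilon\,\beta\,dW-\big(b+O(\sqrt\varepsilon)\big)dt .
$$

For small $\varepsilon$, the matrix in front of $dW^1$ is invertible. So there is a bounded process $\nu$, with $c^{1/2}\nu=b+O(\sqrt\varepsilon)$, such that $Z$ is a martingale once $W^1$ is given the drift $\nu$.

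Let $P^\varepsilon$ be the corresponding measure. Its density process solves $d\mathcal D=\mathcal D\,\nu\cdot dW^1$. Under $P^\varepsilon$ the returns have drift $c^{1/2}\nu$, which lies in $B$ because $b\in qB$. We thus have a consistent model equivalent to $Q$. Write $E^\varepsilon$ for its expectation.

By (3), $\xi=\pi_0+\int_0^T(\Delta^n+R^n)\cdot dS$ under $P^\varepsilon$. Write $S=Z-\varepsilon SY$ and integrate by parts. The integral against $Z$ has mean zero. The remaining terms are $O(\varepsilon)$ in mean, except for the covariation of $\Delta^n$ and $\varepsilon SY$. Hence

$$
E^\varepsilon\int_0^T\Delta^n\cdot dS=\sqrt\varepsilon\,E^\varepsilon\int_0^T\zeta_t:\beta^1_t\,dt+O(\varepsilon),\qquad \zeta=\operatorname{diag}(\rho)\,\Gamma^nc^{1/2}. \tag{19}
$$

*Step 5: Averaging.* Let $\bar\beta_t$ be the mean (18) of the cycle assigned to $\Gamma^n_t$. It does not depend on $\varepsilon$.

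Let $f$ be a component of $\beta^1-\bar\beta$ or of $b$. Its integral over a cycle has mean zero; for $b$ this follows from $Y_\tau=0$. Within a grid interval, the cycles are conditionally independent and identically distributed. Thus $f$ is uniformly bounded, and $\int_0^tf\,ds\to0$ in $L^2(Q)$ for each $t$. We claim that

$$
E^Q\int_0^T\mathcal D_tf_t\psi_t\,dt\to0\qquad\text{for each fixed }\psi\in L^2(Q\otimes dt). \tag{20}
$$

The processes $\mathcal Df$ are bounded in $L^2(Q\otimes dt)$. It is therefore enough to treat a bounded random variable times the indicator of an interval. Since $E^Q|\mathcal D_t-\mathcal D_s|^2\le C|t-s|$ uniformly in $\varepsilon$, we may freeze $\mathcal D$ on a fine partition that does not depend on $\varepsilon$. The Cauchy–Schwarz inequality then gives (20).

Put $\Xi=\int_0^T\zeta_t:\bar\beta_t\,dt$. By (20), the expectation on the right of (19) equals $E^\varepsilon[\Xi]+o(1)$. Let $\int_0^T\psi\cdot dM$ be the Kunita–Watanabe projection of $\Xi$ under $Q$. Using (20) again,

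$$
E^\varepsilon[\Xi]-E^Q[\Xi]=E^Q\int_0^T\mathcal D_t\,\psi_t\cdot c_t^{1/2}\nu_t\,dt\to0 .
$$

Together with (12) and Lemma 1(i), this proves

$$
\liminf_{\varepsilon\downarrow0}\varepsilon^{-1/2}\big(\pi_\varepsilon(\xi;B)-\pi_0\big)\ge E^Q[\Xi]-C[R^n].
$$

Now let $n\to\infty$. By (13) and (17), $\zeta-\alpha(\Gamma^n)\to0$ in $L^1(Q\otimes dt)$. The process $\bar\beta$ stays bounded, because the cycles were chosen before $n$. By (18) and (14), the right side has lower limit at least $L^*-C\eta$. Letting $\eta\to0$ completes the expansion.

**Positivity.** A process with bounded drift and bounded, uniformly elliptic covariance has full support in $\Omega$ [27]. If $L^*=0$, the continuous function $L\ge0$ therefore vanishes identically. Since $\ell>0$ away from $0$, all the functions $\Gamma[u_j]$ vanish on their time intervals. Each $u_j$ is then bounded and affine in $e^x$, hence constant in $x$. By (3), $\xi$ is constant. The formula for boxes is Proposition 1(iii). ∎

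## Appendix: Proof of Proposition 1

*Step 1: Sublinearity.* By (4), $G$ and $H$ are finite, with $G\ge G_{\mathcal C}$ and $H\ge0$. The expression in Lemma 2 is jointly linear in $(\Gamma,\alpha,\chi)$, so $G$ and $H$ are sublinear. Hence $\mathcal A$ is compact and convex, it contains $\mathcal C$, and $G=G_{\mathcal A}$.

*Step 2: Proof of (ii).* Let $d=1$, $\mathcal C=[\underline c,\bar c]$ and $g(q)=|q|_B$. For $f\ge0$,

$$
\int_{\mathbb R}f(g(q))\,dq=\frac2\kappa\int_0^\infty f(s)\,ds .
$$

We use the following observation. Let $w\ge0$ be continuous, and positive exactly on a bounded open interval. Consider the problem of finding a smooth function $q$ on $K$ with

$$
0<1/q'\le w(q). \tag{21}
$$

A solution can exist only if $\int w\ge2\lambda$, as one sees by integrating $dy=dq/q'$. A solution does exist if $\int w>2\lambda$. To obtain it, choose on a compact interval a smooth positive function below $w$ with integral $2\lambda$, and invert a primitive of it.

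For $\Gamma=1$, put $q=\varphi'+y$. The expression in (4) is $g(q)+\frac12\bar c\,q'/(q'-1)$. For $a>\bar c$, it is at most $a/2$ on $K$ exactly when (21) holds with

$$
w=\Big(1-\frac{\bar c}{a-2g}\Big)1_{\{a-2g>\bar c\}},\qquad \int w=\frac1\kappa\Big(a-\bar c-\bar c\log\frac a{\bar c}\Big).
$$

Here $w<1$, so (21) implies $\varphi''>0$. Thus $\max\mathcal A=2G(1)$ is the root $a>\bar c$ of $a-\bar c-\bar c\log(a/\bar c)=2\kappa\lambda$.

For $\Gamma=-1$, put $q=\varphi'-y$. The expression in (4) is $g(q)+G_{\mathcal C}(-q'/(q'+1))$. For $0<a<\underline c$, it is at most $-a/2$ on $K$ exactly when (21) holds with

$$
w=\Big(\frac{\underline c}{a+2g}-1\Big)^+,\qquad \int w=\frac1\kappa\Big(a-\underline c-\underline c\log\frac a{\underline c}\Big).
$$

This integral tends to infinity as $a\downarrow0$. So $\min\mathcal A=-2G(-1)$ is the corresponding root in $(0,\underline c)$.

Finally, $c\mapsto a-c-c\log(a/c)$ is minimized on $\mathcal C$ at the point nearest to $a$. This gives (ii).

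*Step 3: Proof of (i).* Let $e$ be a unit vector. In Lemma 2, take $\Gamma=\alpha=-ee^\top$, and restrict to functions $\chi$ of $e\cdot y$. This bounds $G(-ee^\top)$ by the value at $-1$ of the one-dimensional problem with data $e\cdot B$, $e\cdot K$ and $e^\top\mathcal Ce$. That value is negative by Step 2. Hence every $a\in\mathcal A$ is positive definite.

To see that $\mathcal C$ is interior to $\mathcal A$, we show that $G(\Gamma)>G_{\mathcal C}(\Gamma)$ for $\Gamma\ne0$. Suppose that, for some $\varphi$, the maximum in (4) is at most $G_{\mathcal C}(\Gamma)+\delta$. By the ellipticity of $\mathcal C$, on $K$ we have

$$
|D\varphi+\Gamma y|\le C\delta,\qquad \operatorname{tr}\big(\Gamma(D^2\varphi)^{-1}\Gamma\big)\le C\delta .
$$

Let $e$ be a unit eigenvector of $\Gamma$ with eigenvalue $\gamma\neq0$. The second bound gives $e\cdot D^2\varphi\,e\ge\gamma^2/(C\delta)$. Integrating along a fixed segment in $K$ parallel to $e$ contradicts the first bound when $\delta$ is small.

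*Step 4: Proof of (iii).* Let $B$ and $K$ be boxes, and let $g_i$ be the support function of $[-\kappa_i^-,\kappa_i^+]$. For the upper bound, take $\varphi=\sum_i\varphi_i(y_i)$ and $q_i=\varphi_i'$. The expression in (4) becomes

$$
\sum_i\Big(g_i(q_i)+\frac{|\alpha^i|^2}{2q_i'}\Big).
$$

If $\alpha^i=0$, the $i$-th term can be made arbitrarily small. Otherwise it is at most $p$ exactly when (21) holds with $w=2(p-g_i)^+/|\alpha^i|^2$. The integral of this function is $2p^2/(\kappa_i|\alpha^i|^2)$. Every $p>\sqrt{\kappa_i\lambda_i}\,|\alpha^i|$ can therefore be achieved.

For the lower bound, let $I_i=\{g_i\le\kappa_i\}$, an interval of length $2$. Let $f_i$ map $I_i$ onto $K_i$, with $f_i'=2\lambda_i(1-g_i/\kappa_i)$. Write $\alpha^i=|\alpha^i|e^i$ with unit vectors $e^i$. Let $x^i$ be the Brownian motion $\sqrt{\kappa_i/\lambda_i}\,e^i\cdot W^1$, reflected in $I_i$ and started from the uniform law.

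Since $f_i'$ vanishes at the ends of $I_i$, the process $Y^i=f_i(x^i)$ satisfies $dY=-b\,dt+\beta\,dW^1$, where

$$
b^i=g_i'(x^i),\qquad \beta^i=\sqrt{\kappa_i/\lambda_i}\,f_i'(x^i)\,e^i .
$$

Thus $b\in B$ and $Y\in K$. Each $x^i_t$ is uniformly distributed, so $E[\alpha:\beta_t]=\sum_i\sqrt{\kappa_i\lambda_i}\,|\alpha^i|$. For any $\varphi\in\Phi$,

$$
\alpha:\beta\le\Big(-b\cdot D\varphi+\tfrac12\beta\beta^\top:D^2\varphi\Big)+\Big(|D\varphi|_B+\tfrac12\alpha\alpha^\top:(D^2\varphi)^{-1}\Big),
$$

with the derivatives evaluated at $Y$. The first bracket is the drift of the bounded process $\varphi(Y)$, so its expected time average tends to $0$. The second is at most the maximum in (4). This proves the formula for boxes.

Finally, $H$ does not increase when $B$ or $K$ is made smaller. Both sets contain a box around $0$, so $H(\alpha)>0$ for $\alpha\neq0$. ∎
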